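# Minimax Programs and the Shapes of Their Columns

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimax program is a linear program whose constraints take a maximum in place of a sum. Tucker and Hu showed that it can be solved quickly when each column of the constraint matrix rises and then falls. This report classifies all column *shapes*, that is, all classes of columns closed under deletion of entries and monotone rescaling. For each fixed shape the problem is either solvable in polynomial time or APX-hard, and two families of words decide which. The exact algorithms do not need a conforming row permutation, which can be NP-hard to find. For every fixed shape that excludes some $(0,1)$ column, we also determine the best polynomial-time approximation ratio up to an absolute constant factor, assuming $P\ne NP$ and that the rows are given in conforming permutation. The same results hold for weighted set cover.

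## 1 Introduction

Much of combinatorial optimization rests on the discovery that a hard problem becomes easy when its matrix has a particular pattern. The consecutive ones property is a classical example. Tucker and Hu [17] carried it over to minimax programs, in which each requirement must be met by one variable acting alone. They solved these programs when every column is a mountain, and showed how to find a row permutation that reveals the mountains.

Their result raises the question of what it is about a mountain that helps. A column might instead be a valley, have several peaks, or be a mountain with a few damaged entries. Each of these properties survives when a constraint is dropped, and each depends only on comparisons within a column. We answer the question for all such properties at once.

First, we find the boundary of exact solvability. Apart from bounded disturbances, and from what happens at the two ends of a column, there are just two tractable cases. One is covering by intervals and the other is edge cover. Everything else is APX-hard.

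Second, we measure how hard the remaining cases are. To every shape that excludes some $(0,1)$ column we attach an integer $\rho$, its *index*, defined by the words that the shape contains. For inputs in conforming permutation, ratio $O(\rho)$ is attainable, and for large $\rho$ it is NP-hard to do better than a constant multiple of $\rho$. The number of peaks does not determine the index. For instance, two shapes that each allow ratio $O(u)$ can require ratio $\Theta(u^2/\log u)$ when their columns are mixed in one matrix.

Section 2 defines shapes, reviews related work, and states the two theorems. Section 3 proves the first. Sections 4 and 5 prove the upper and lower bounds of the second. Section 6 returns to the software testing problem that motivated minimax programs.

## 2 Column Shapes

We use the standard form of [17], with a non-negative rational matrix $A$:

$$\min \sum_j x_j \quad\text{subject to}\quad \max_j (a_{ij}x_j)\ge 1\ \ (i=1,\dots,m),\qquad x_j\ge 0. \tag{1}$$

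We assume that no row is zero, so the program is feasible.

A *shape* is a class $\mathcal S$ of finite non-negative rational vectors that is closed under two operations:

1. deleting an entry;
2. applying to all entries a non-decreasing map of the non-negative rationals that fixes $0$.

The *language* $L$ of the shape is the set of its $(0,1)$ vectors, written as words. It is closed under taking subsequences. The shape is *proper* if $L\neq\{0,1\}^*$.

The problem MINIMAX($\mathcal S$) is (1), restricted to matrices whose rows can be permuted so that every column lies in $\mathcal S$. Such a permutation is *conforming*. The shape is fixed throughout, and the exponents of running times may depend on it.

### 2.1 Relation to Other Problems

For each positive entry $\theta$ of column $j$, form the set $\{i: a_{ij}\ge\theta\}$ and give it cost $1/\theta$. This is the reduction to weighted set cover in [17]. In a conforming permutation, the incidence word of each such set lies in $L$. Conversely, a set with word $w\in L$ and cost $c>0$ can be written as the column $w/c\in\mathcal S$.

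In both directions, solutions translate without an increase in cost. We therefore work with weighted set cover in which every set is a word of $L$. We write $c_S$ for the cost of a set and $c(O)$ for the cost of a family. An improper shape gives general set cover, whose approximation threshold is $\ln m$ asymptotically [6].

The closest earlier approximation results concern sets that are unions of $k$ intervals. Hochbaum and Levin [10] obtained ratio $k$. Chekuri and Inamdar [5] obtained $O(\log k)$ by quasi-uniform sampling [3, 18]. This is tight for that particular language, because it includes all sets of size $k$ [16]. For other languages it can be arbitrarily far from the truth: a language may allow any fixed number of runs and still be exactly solvable.

Ruf and Schöbel [12] developed bounds and branching for matrices that almost have consecutive ones. Berendsohn, Kozma and Opler [2] studied other optimization problems on inputs that avoid a pattern. We know of no earlier classification of covering problems by column language.

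### 2.2 The Classification

**Theorem 1** *Let $\mathcal S$ be a shape with language $L$.*

*(a) If for some $h\ge1$ the language omits $0^h10^h10^h$ or omits $0^h1110^h$, then MINIMAX($\mathcal S$) is solvable in polynomial time. The algorithm need not be given a conforming permutation.*

*(b) Otherwise it is NP-hard to approximate within $1+\varepsilon$, for an absolute constant $\varepsilon>0$, even in conforming permutation.*

Part (a) cannot be proved by first recognizing the shape, as is done for mountains. The words with at most two runs of ones, separated by at most two zeros, fall under (a). For this language it is NP-complete to decide whether a conforming permutation exists [4].

To define the index, let $g$ be a power of two and let $\ell=2^g$. The *burst* of length $r$ at scale $g$ is the word $b(r)=(1^\ell0^\ell)^r$. A sequence $(r_1,\dots,r_T)$ of positive integers is *admitted at scale $g$* if

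$$0^h\,b(r_1)\,0^h\,b(r_2)\cdots 0^h\,b(r_T)\,0^h\in L\qquad\text{for all } h. \tag{2}$$

The empty sequence always counts as admitted.

We call $L$ *$g$-rich* if there is a list of at most $g$ sequences admitted at scale $g$, repetitions allowed, with the following property:

> For every power of two $t\le g$, the sequences together have at least $gt$ terms of value at least $(2t)^{g/t}$.

Thus an average member of the list has $t$ widely separated bursts, and the bursts may shorten as $t$ grows. The *index* $\rho$ is the largest $g$ for which $L$ is $g$-rich, or $1$ if there is none.

The index of a proper shape is finite. If $L$ omits a word of length $k$, it omits $(01)^k$, so its words have at most $k$ runs of ones. The case $t=1$ of richness then forces $2^g\le k$.

**Theorem 2** *There are absolute positive constants $c$, $C$ and $\rho_0$ such that, for every proper shape $\mathcal S$ of index $\rho$, the following hold for inputs in conforming permutation.*

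*(a) MINIMAX($\mathcal S$) has a deterministic polynomial-time $C\rho$-approximation algorithm.*

*(b) If $\rho\ge\rho_0$, it is NP-hard to approximate within $c\rho$.*

No ratio is less than $1$. So, unless $P=NP$, the best ratio is $\Theta(\rho)$ for every proper shape.

### 2.3 Two Examples

The *span* of a set of rows is the smallest interval of rows containing it. Rows of the span that lie outside the set are its *holes*. An *$h$-cluster* is a set with at most $h$ holes. It remains one when rows of the matrix are deleted.

First let $L$ consist of the unions of $k$ intervals. If $g2^g\le k$, then $g$ copies of a sequence of $g$ terms $2^g$ show that $L$ is $g$-rich. Hence $\rho=\Theta(\log k)$, and we recover the known threshold.

Next let $u$ be a large power of two. Let $L_1$ consist of the unions of $u$ clusters with at most $2^{2u^2}$ holes each, and let $L_2$ consist of the unions of $2^u$ intervals. Sequences admitted by $L_1$ have at most $u$ terms, so both languages have index at most $u$. Their union has index $\Theta(u^2/\log u)$:

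- Suppose $u\le g\le u^2/(2\log_2 2u)$. From $L_1$ take $g/2$ copies of a sequence of $u$ terms $2^g$; these serve all $t<u$. From $L_2$ take $g/2$ copies of a sequence of $2g$ terms $(2u)^{g/u}$; these serve all $t\ge u$.
- Conversely, richness at $t=2u$ requires a term from $L_2$. This gives $(4u)^{g/2u}\le 2^u$.

## 3 Solving Minimax Programs Exactly

### 3.1 Heads and Tails

Fix $h\ge1$ and a conforming permutation. If the word of a set has at least $2h$ zeros, its *head* is the shortest prefix with $h$ zeros, and its *tail* is the shortest such suffix. What lies between is its *core*. A word with fewer zeros is split into a head and a tail with at most $h$ zeros each, and has an empty core. We use the same names for the rows of the set that lie in these parts. A nonempty core $v$ satisfies $0^hv0^h\in L$.

**Lemma 3** *Every cover $O$ has a subfamily $G$ of at most $2h+2$ sets that covers the heads and tails of all members of $O$.*

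**Proof.** Take the member with the longest head. For each of the at most $h$ zeros in that head, take a member covering the corresponding row. Do the same for tails. ∎

### 3.2 Covering with Clusters

**Lemma 4** *In an inclusion-minimal cover by $h$-clusters, each row lies in at most $2h+2$ members.*

**Proof.** Among the members containing the row, take one that starts first and one that ends last. Every other such member has a row that it alone covers. That row lies in the span of one of the two, and so is one of their at most $2h$ holes. ∎

When the permutation is known, this leads to a routine dynamic program. To do without it we use connected components as states, as in algorithms for bandwidth [13] and hypertree width [8].

A *position* is a pair $(X,G)$, where $X$ is a set of at most $h+1$ rows and $G$ is a family of at most $2(h+1)^2$ sets. Discard the sets meeting $X$ and delete the rows covered by $G$. The row sets of the connected components of the remaining hypergraph are the *parts* of the position. Let $\mathcal C$ consist of all parts of all positions, together with the set $U$ of all rows.

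CLUSTER-COVER:

1. Set $f_0(C)\leftarrow\infty$ for all $C\in\mathcal C$.
2. For $a=1,\dots,m$ and each $C\in\mathcal C$, set
$$f_a(C)\leftarrow\min_{(X,G)}\Big(c(\{S\in G: S\cap C\neq\emptyset\})+\sum_{D} f_{a-1}(D)\Big),$$
where $D$ ranges over the parts of $(X,G)$ that meet $C$.
3. If $f_m(U)$ is finite, return the sets that contribute to it.

**Lemma 5** *For fixed $h$ and non-negative costs, CLUSTER-COVER runs in polynomial time, and anything it returns is a cover. If a cover exists and all sets are $h$-clusters in some row permutation, it returns an optimal cover.*

**Proof.** There are polynomially many positions and parts. By induction, a finite $f_a(C)$ is at least the cost of an explicit cover of $C$.

For optimality, fix a suitable permutation and an inclusion-minimal optimal cover $O$. Cut the rows into consecutive windows $W_1,\dots,W_p$ of $h+1$ rows, the last possibly shorter. Let $G_k$ consist of the members of $O$ that meet $W_k$. By Lemma 4, $(W_k,G_k)$ is a position.

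Let $R_k$ be the set of rows after $W_k$ not covered by $G_k$. A cluster missing a window lies wholly on one side of it, and this has three consequences.

- $R_k$ is a union of parts of $(W_k,G_k)$. We call these the $k$-parts, and we call $U$ the only $0$-part.
- $R_{k+1}\subseteq R_k$, since a member of $G_k$ reaching beyond $W_{k+1}$ belongs to $G_{k+1}$.
- Each $(k+1)$-part lies inside a $k$-part, since the sets that connect it miss $W_k$.

Write $O(C)$ for the members of $O$ that meet $C$. We show by downward induction on $k$ that $f_a(C)\le c(O(C))$ for every $k$-part $C$ and all $a\ge p-k$. There are no $p$-parts.

For $k<p$, use the position $(W_{k+1},G_{k+1})$. It covers $W_{k+1}$, so its parts that meet $C$ are $(k+1)$-parts $D\subseteq C$. A member of $O(D)$ is not in $G_{k+1}$, so it misses $W_{k+1}$ and meets only one part. The families $O(D)$ are therefore disjoint subfamilies of $O(C)\setminus G_{k+1}$. The recurrence now gives the claim, and $k=0$ gives the lemma. ∎

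### 3.3 The Dichotomy

**Proof of Theorem 1(a).** Let $O$ be an optimal cover. We make a bounded number of guesses, try all possibilities, and keep the cheapest cover found. First guess the family $G$ of Lemma 3, buy it, and delete the rows it covers. On the remaining rows, every member of $O$ agrees with its core.

Suppose $L$ omits $0^h1110^h$. Then cores have at most two ones. Discard all sets with more than two remaining rows. What is left is weighted edge cover, with singletons as loops, which is solvable in polynomial time [14].

Suppose $L$ omits $0^h10^h10^h$. Then cores are $h$-clusters. Let $O'\subseteq O\setminus G$ be an inclusion-minimal cover of the remaining rows. Guess the set $X$ of the first $h+1$ and last $h+1$ remaining rows. Guess also the family $G'$ of members of $O'$ that meet $X$; by Lemma 4 it has at most $(2h+2)^2$ members.

Buy $G'$, discard the other sets that meet $X$, and delete the rows covered by $G'$. A surviving set has no remaining row in its head, since that head would contain $h+1$ zeros at rows of $X$. The same holds for its tail. All surviving sets are thus $h$-clusters, and they include $O'\setminus G'$. Lemma 5 finishes the proof. ∎

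**Proof of Theorem 1(b).** Here $L$ contains every word with exactly two ones, and every word whose ones form a single run of three.

Vertex cover in cubic graphs is APX-hard [1]. Given a cubic graph $H$, subdivide each edge twice to obtain $H'$. As is well known, the vertex cover numbers satisfy $\mathrm{vc}(H')=\mathrm{vc}(H)+|E(H)|$. Since $\mathrm{vc}(H)\ge|E(H)|/3$, a gap of $1+4\varepsilon$ for $H$ gives a gap of $1+\varepsilon$ for $H'$.

Take the edges of $H'$ as rows and its vertices as unit-cost sets. No edge joins two vertices of degree three, so the three edges at each such vertex can be listed consecutively. Every set is then a word of $L$. ∎

## 4 Approximating Within the Index

In this section the shape is proper and the rows are in conforming permutation. Let $k$ bound the number of runs of ones in a word of $L$. Put $g=32\rho$ and $\ell=2^g$, so that $L$ is not $g$-rich. Bursts are taken at scale $g$. The letter $t$ denotes a power of two with $t\le g$, and $r_t=(2t)^{g/t}$. Note that $2g\le r_t\le\ell$.

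### 4.1 Cutting Columns into Pieces

Only finitely many sequences have sum at most $k$, and the word in (2) never lies in $L$ for any other sequence. A sequence that fails (2) for one $h$ fails it for all larger $h$. So we can fix an $h\ge1$ such that membership in (2) for this one $h$ implies that the sequence is admitted. Heads, cores and tails refer to this $h$.

A *segment* is a maximal factor (contiguous subword) of a core that begins and ends with a one and has no $h$ consecutive zeros. Its ones form a $kh$-cluster. The *size* of a factor is the largest $r\ge0$ such that $b(r)$ is a subsequence of it.

Consecutive segments are separated by at least $h$ zeros. Hence, if disjoint factors of a core each run from the start of a segment to the end of a segment, their positive sizes form an admitted sequence. Let $\sigma(S)$ be the sequence of positive sizes of the segments of $S$, and let $n_t(S)$ count its terms that are at least $r_t$.

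**Lemma 6** *For every cover $O$ there is a $t$ such that*

*(i) the sequence of $gt$ terms equal to $r_t$ is not admitted, and*

*(ii) $\sum_{S\in O}c_S\,n_t(S)\le 2t\,c(O)$.*

**Proof.** Suppose every $t$ violates (i) or (ii), and let $J=\log_2 g$. Consider the cost-weighted average over $O$ of the vectors $(n_t(S))_t\in\mathbb R^{J+1}$. By Carathéodory's theorem it is a convex combination of at most $J+2$ of these vectors, with coefficients $p_S$.

List $\lceil gp_S/2\rceil$ copies of each of the corresponding sequences $\sigma(S)$. For each $t$ violating (i), add the sequence in (i). For every $t$, the list has at least $gt$ terms of value at least $r_t$. Its length is at most $g/2+2J+3\le g$, since $g\ge32$. So $L$ is $g$-rich, a contradiction. ∎

**Lemma 7** *Let $t$ satisfy (i), and let $r=r_t$. The core of each set $S$ can be partitioned in polynomial time into*

- *$n_t(S)$ thick pieces, which are $kh$-clusters;*
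- *at most $r^3$ thin pieces, which are $\ell$-clusters with disjoint spans;*
- *at most $r^3\ell$ points, which are single rows.*

**Proof.** Scan the segments in order, collecting them into a group. Close the group as soon as the factor it spans has size at least $r$. By (i), fewer than $gt$ groups are closed.

The thick pieces are the segments of size at least $r$, each of which closes a group. The other ones of the core lie in fewer than $2gt\le r^2$ disjoint factors of size less than $r$. These are the closed groups without their last segments, those last segments that are not thick, and the final unclosed group.

Match $b(r)$ greedily against such a factor. The match fails, so it cuts the factor into at most $2r$ consecutive parts, which alternately have at most $\ell$ ones and at most $\ell$ zeros. The ones in a part of the first kind become points. The ones in a part of the second kind form a thin piece. ∎

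### 4.2 The Algorithm

The *owner* of a piece $P$ is the set $S(P)$ from which it was cut. A *piece cover* is a family of pieces that covers the rows in question. All pieces are $\max(kh,\ell)$-clusters, so Lemma 5 finds a cheapest piece cover for any non-negative prices.

Our relaxation has a variable $0\le x_S\le1$ for each set:

$$\min\sum_S c_S\,(t+n_t(S))\,x_S \tag{3}$$

subject to the existence of a random piece cover $Q$ with $\Pr[P\in Q]\le x_{S(P)}$ for all $P$.

The constraint says that the vector $(x_{S(P)})_P$ dominates a convex combination of piece covers. We can optimize over that dominant polyhedron by Lemma 5. The equivalence of optimization and separation [9] therefore solves (3) in polynomial time.

ROUND-PIECES: For each $t$ satisfying (i), and each family $G$ of at most $2h+2$ sets, do the following.

1. Buy $G$ and delete the rows it covers. Restrict all pieces to the remaining rows, and replace each set by the union of its pieces.
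2. Solve (3). If it is infeasible, go on to the next choice.
3. Buy the family $B$ given by Lemma 8 below.
4. Price each piece at the cost of its owner. Find a cheapest piece cover of the rows missed by $B$, and buy the owners.

Return the cheapest cover found.

Steps 3 and 4 are a form of rounding with alteration [15]. Choosing $B$ at random covers almost every row, but a long piece may still contain an uncovered row with high probability. To bound the repair cost we compare several independent piece covers and prefer short pieces.

### 4.3 Correctness and Complexity

**Lemma 8** *Let $s=g/t$, and let $x$ be feasible for (3). In polynomial time we can find a family $B$ for which steps 3 and 4 together cost at most*
$$115\,s\sum_S c_S\,(t+n_t(S))\,x_S .$$

**Proof.** Let $r=r_t$, and put
$$\lambda=24g,\qquad q=12s+1,\qquad \beta=\frac1{4\sqrt{2t}} .$$
Using $r=(2t)^s\le \ell$ and $\sqrt{2t}\ge\ln 2t$, we have
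$$e^{-\lambda\beta}\le r^{-3},\qquad 2^{12s}\beta^{6s}=r^{-3},\qquad 2\lambda\ell e^{-\lambda}\le r^{-3}. \tag{4}$$

Put each set $S$ in $B$ independently with probability $\min(1,\lambda x_S)$. Call $x_{S(P)}$ the *weight* of the piece $P$. If some pieces have distinct owners and total weight $y$, then $B$ contains none of their owners with probability at most $e^{-\lambda y}$. The pieces containing a given row have distinct owners and total weight at least $1$. So $B$ misses that row with probability at most $e^{-\lambda}$.

*A repair.* We bound the cost of step 4 by describing one piece cover of the missed rows. Draw independent copies $Q_1,\dots,Q_q$ of $Q$. Take all their thick pieces, and all their points that $B$ misses. A row that is still uncovered lies in a thin piece of each $Q_a$. Choose one such piece from each, and take the one with the shortest span.

Suppose the thin piece $P\in Q_a$ is taken for row $i$. The $12s$ pieces chosen from the other covers contain $i$, and their spans are at least as long as that of $P$. Each of these spans therefore contains the first or the last row of $P$. So one of these two rows, say $e$, lies in at least $6s$ of the spans. We treat the case that $e$ is the first row; the other case is symmetric.

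For $i'\ge e$, let $\mathcal A(i')$ be the family of all thin pieces whose spans contain both $e$ and $i'$. These pieces have distinct owners, and the family shrinks as $i'$ grows. Let $i^*$ be the first row at which its weight is less than $\beta$. If there is none, place $i^*$ just past the last row.

*Case 1: $i\ge i^*$.* At least $6s$ of the other $12s$ covers contain a member of $\mathcal A(i^*)$. By (4), this event has probability at most $r^{-3}$.

*Case 2: $i<i^*$.* Fix in advance a minimal subfamily $\mathcal A\subseteq\mathcal A(i^*-1)$ of weight at least $\beta$. Its weight is at most $2$, and all its spans contain $i$. Since $B$ misses $i$, one of the following events occurs:

- $B$ contains no owner of a piece in $\mathcal A$;
- for some $P'\in\mathcal A$ and some hole of $P'$, the family $B$ contains $S(P')$ and misses that hole.

Let $\phi_e(B)$ be the number of these events that occur, counting each pair of a piece and a hole separately. Put $\phi_e=0$ if $i^*=e$. For a given pair, the event is impossible if the hole belongs to $S(P')$. Otherwise its two conditions are independent. Hence
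$$\mathrm E\,\phi_e(B)\le e^{-\lambda\beta}+2\lambda\ell e^{-\lambda}\le2r^{-3}.$$

*The cost.* The events in both cases are defined without reference to $i$ or to $Q_a$. So, for fixed $B$, the piece $P$ is taken from $Q_a$ with probability at most
$$x_{S(P)}\big(2r^{-3}+\phi_P(B)\big),$$
where $\phi_P$ is the sum of the counts for the two ends of $P$. Steps 3 and 4 therefore cost at most

$$\Phi(B)=c(B)+q\sum_S c_Sx_S\Big(n_t(S)+2+\sum_{P\text{ thin in }S}\phi_P(B)+\#\{\text{points of } S\text{ missed by }B\}\Big).$$

By Lemma 7 and (4), the sum over thin pieces has expectation at most $4$, and the number of missed points has expectation at most $1$. Thus
$$\mathrm E\,\Phi(B)\le\sum_S c_Sx_S\big(\lambda+q(n_t(S)+7)\big)\le115\,s\sum_S c_S\,(t+n_t(S))\,x_S .$$

Finally, $\Phi$ is an explicit linear combination of polynomially many indicators, each requiring certain sets to be inside or outside $B$. Its conditional expectations are easy to compute. Deciding the sets one at a time gives a $B$ with $\Phi(B)\le\mathrm E\,\Phi$. ∎

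**Proof of Theorem 2(a).** There are polynomially many choices of $t$ and $G$, and each takes polynomial time. Let $O$ be an optimal cover, and take $t$ from Lemma 6 and $G$ from Lemma 3. The pieces of $O\setminus G$ cover the remaining rows. By (ii), the value of (3) is then at most $3t\,c(O)$. By Lemma 8 the total cost is at most $(1+345g)\,c(O)$, and $g=32\rho$. ∎

## 5 A Matching Lower Bound

We reduce from label cover, in the following form due to Raz [11] and Feige [7]. There is an absolute constant $\gamma\in(0,1]$ such that the following holds for every fixed integer $\nu\ge1$.

An instance is a bipartite graph $(U,V,E)$ with degree $3^\nu$ on $U$ and $5^\nu$ on $V$. It has label sets $\Sigma$ and $\Gamma$, of sizes $7^\nu$ and $2^\nu$, and a projection $\pi_e:\Sigma\to\Gamma$ for each edge. A labeling satisfies $e=(u,v)$ if $\pi_e$ maps the label of $u$ to the label of $v$. It is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a fraction $\delta=2^{-\gamma\nu}$ can.

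Our gadget nests partition systems of the kind used in [7], one for each value of $t$. The shape allows many bursts only if they are short. Accordingly, sets that visit many places will act only on the coarse levels of the gadget.

### 5.1 The Construction

Let $C_0$ be an absolute power of two, to be fixed below. Assume $\rho\ge C_0^2$, and put $g=\rho/C_0$ and $\Lambda=2g^2$. Then $\rho\le g^2$. The *levels* are the powers of two $t\le g$, and bursts are now taken at scale $\rho$.

**Marking terms.** Take a list showing that $L$ is $\rho$-rich. For each level $t$ we mark exactly $\rho t$ terms of value at least $(2t)^{\rho/t}$ as *$t$-terms*, with at most $t^2$ in any one sequence.

If some original sequence has at least $t^2$ eligible terms, append $\rho/t$ copies of it and mark $t^2$ terms in each. Otherwise mark any $\rho t$ eligible terms of the original list. A term may receive several marks.

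Delete the unmarked terms, and pad the list with empty sequences to length exactly $3\rho$. Every sequence is still admitted, and has at most $\Lambda$ terms.

**Testers and sites.** Let $\kappa=\lceil12/\gamma\rceil+1$, and let $\nu$ be least with $\delta\le(\Lambda g)^{-4}$. Then $D=3^\nu\ge\Lambda$. Identify the edges at each $u\in U$ with the field of order $D$, and fix distinct field elements $\xi_1,\dots,\xi_\Lambda$.

A *tester* $\tau=(\sigma,y,u,f)$ consists of

- an entry $\sigma$ of the list,
- an integer shift $y$ with $-\Lambda<y\le\Lambda$,
- a vertex $u\in U$, and
- a polynomial $f$ of degree less than $\kappa$ over the field.

There are $N=6\rho\Lambda|U|D^\kappa$ testers. For a random $f$, any $\kappa$ of the edges $f(\xi_p)$ are independent and uniform.

A *site* is a pair $(j,v)$, with *layer* $j\in\{1,\dots,\Lambda\}$ and $v\in V$. Suppose $\sigma$ has a $p$th term and $1\le p+y\le\Lambda$. Then $\tau$ *visits* the site $(p+y,v)$, where $v$ is the other end of the edge $f(\xi_p)$. If that term is a $t$-term, the visit is a *$t$-slot* of the site.

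Put $d=\rho\,5^\nu D^{\kappa-1}$. Every site has exactly $td$ $t$-slots: we choose a $t$-term, which determines $y$, then an edge at $v$, and then $f$. Number these slots $1,\dots,td$. Since $5^\nu|V|=D|U|$, the number of sites is $N/(6d)$.

**The gadget.** Let $M=|\Gamma|(gd+1)$.

**Lemma 9** *For each level $t$ there is a list $Z_t$ of $M(2t)^{6g/t}$ maps $z:\Gamma\to\{1,\dots,td\}\cup\{*\}$, none taking the value $*$ if $t=1$, with the following property.*

*Let $P\subseteq\Gamma\times\{1,\dots,td\}$ have at most $gt^3d$ pairs, with no label in more than $td/2$ of them. Let $F\subseteq\Gamma$ have at most $2g/t$ labels. Then some $z\in Z_t$ has $(b,z(b))\notin P$ for all $b\in\Gamma$, and $z(b)\ne*$ for all $b\in F$.*

**Proof.** Choose the values $z(b)$ independently. Each is $*$ with probability $1-t^{-3}$, and is otherwise uniform.

Let $\alpha_b\le1/2$ be the fraction of $\{1,\dots,td\}$ paired with $b$ in $P$, so that $\sum_b\alpha_b\le gt^2$. Since $1-\alpha\ge4^{-\alpha}$ on $[0,1/2]$, the map $z$ succeeds with probability
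$$\prod_{b\in F}\frac{1-\alpha_b}{t^3}\prod_{b\notin F}\Big(1-\frac{\alpha_b}{t^3}\Big)\ \ge\ (2t^3)^{-2g/t}\,4^{-g/t}\ \ge\ (2t)^{-6g/t}.$$
A list of independent maps of the stated length fails for a given $(P,F)$ with probability at most $e^{-M}$. There are at most $2^M$ choices of $(P,F)$. ∎

We have $2^\nu\le2(2g^3)^{4/\gamma}$ and $\rho\le g^2$. So $M\le g^{C_1}$ for a constant $C_1$ that depends only on $\gamma$. Also $g\le(2t)^{g/t}$, and hence $|Z_t|\le(2t)^{(C_1+6)g/t}$.

Summing over powers of two gives $\sum_{t'\ge t}\log_2(2t')/t'\le4\log_2(2t)/t$. We now fix $C_0\ge4(C_1+6)$ and obtain
$$\prod_{t'\ge t}|Z_{t'}|\le(2t)^{\rho/t}\qquad\text{for every level }t. \tag{5}$$

**Rows and sets.** The rows are the tuples $(\omega,z_g,z_{g/2},\dots,z_1)$, where $\omega$ is a site and $z_t$ is an entry of $Z_t$. They are ordered lexicographically, beginning with the layer.

There is a unit-cost set $S(\tau,a)$ for each tester $\tau$ and each $a\in\Sigma$; empty sets are dropped. It contains a row at site $\omega$ if, for some $t$, the tester has a $t$-slot at $\omega$, with number $i$ and edge $e$, such that the label $b=\pi_e(a)$ satisfies
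$$z_t(b)=i\qquad\text{and}\qquad z_{t'}(b)=*\ \text{ for all }t'>t. \tag{6}$$
For a fixed shape the lists have constant size, so the construction takes polynomial time.

### 5.2 Correctness

**Lemma 10** *Every set is a word of $L$. If all edges can be satisfied, there is a cover with at most $N$ sets.*

**Proof.** A tester visits its sites in increasing layers, at most one for each term of $\sigma$. Consider one visit, and let $t$ be the least mark on its term. Membership in $S(\tau,a)$ at this site depends only on $z_g,\dots,z_t$.

By (5), the rows of the site split into at most $(2t)^{\rho/t}$ consecutive cells on which the set is constant, and each cell has at most $2^\rho$ rows. Each cell is a subsequence of $1^{2^\rho}0^{2^\rho}$. So the word at this site is a subsequence of the burst for that term. The whole word is therefore a subsequence of the word (2) for $\sigma$, when $h$ is large.

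Given a labeling that satisfies all edges, take $S(\tau,a)$ for every tester, where $a$ is the label of its vertex. Consider a row at site $(j,v)$, and let $b$ be the label of $v$. Let $t$ be the largest level with $z_t(b)\ne*$; it exists because $z_1(b)\ne*$. The tester holding the $t$-slot numbered $z_t(b)$ covers the row, by (6). ∎

**Lemma 11** *If at most a fraction $\delta$ of the edges can be satisfied, every cover $K$ has*
$$|K|\ge\frac{g-24}{12(\kappa+1)}\,N .$$

**Proof.** For a site $\omega$ and level $t$, let $P_t(\omega)$ consist of the pairs $(b,i)$ such that some $S(\tau,a)\in K$ has $\tau$ in the $t$-slot $i$ of $\omega$, and $a$ projects to $b$ along the edge of that slot. A tester has at most $t^2$ $t$-slots, so $\sum_\omega|P_t(\omega)|\le t^2|K|$.

Call $\omega$ *crowded* if $|P_t(\omega)|>gt^3d$ for some $t$. The number of crowded sites is at most
$$\sum_t \frac{|K|}{gtd}\le\frac{2|K|}{gd}.$$
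Call $b$ *heavy at level $t$* of $\omega$ if it occurs in more than $td/2$ pairs of $P_t(\omega)$.

*Every uncrowded site has a level $t$ with at least $g/t$ heavy labels.* Suppose not. Then no label is heavy at level $g$. For each $t$, choose $z_t$ by Lemma 9. For $P$ take the pairs of $P_t(\omega)$ whose labels are not heavy at level $t$. For $F$ take the labels heavy at level $t/2$, or the empty set if $t=1$.

Some member of $K$ covers the row $(\omega,z_g,\dots,z_1)$, through a level $t$ and a label $b$ as in (6). Then $(b,z_t(b))\in P_t(\omega)$, so $b$ is heavy at level $t$. It follows that $t<g$ and $z_{2t}(b)\ne*$, contradicting (6).

*There are many heavy pairs.* At each uncrowded site fix such a level $t(\omega)$, and a set $F(\omega)$ of exactly $g/t(\omega)$ labels heavy at that level. At crowded sites put $F(\omega)=\emptyset$. Let $Y$ count, over all uncrowded sites, the pairs of $P_{t(\omega)}(\omega)$ whose labels lie in $F(\omega)$. Each uncrowded site contributes at least $gd/2$, so
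$$Y\ge\frac{gd}{2}\Big(\frac N{6d}-\frac{2|K|}{gd}\Big)=\frac{gN}{12}-|K|. \tag{7}$$

*Few testers can supply many of them.* Let $F(v)$ be the union of the sets $F(j,v)$ over all layers, so that $|F(v)|\le\Lambda g$. Say that $a$ *hits* the edge $e=(u,v)$ if $\pi_e(a)\in F(v)$. Let $p_u$ be the largest fraction of the edges at $u$ hit by a single label.

Give each $u$ its best label, and give each $v$ a random label from $F(v)$ when that set is nonempty. This labeling shows that the average of $p_u$ is at most $\Lambda g\delta$. Hence $p_u>\sqrt\delta$ for at most a fraction $\Lambda g\sqrt\delta\le1/(\Lambda g)$ of the vertices $u$.

Call a tester *exceptional* if some label hits $f(\xi_p)$ for at least $\kappa$ values of $p$. When $p_u\le\sqrt\delta$, the fraction of the testers at $u$ that are exceptional is at most
$$7^\nu\Lambda^\kappa\delta^{\kappa/2}\le7^\nu\delta^{\kappa/4}\le\delta^{1/4}\le\frac1{\Lambda g}.$$
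So there are at most $2N/(\Lambda g)$ exceptional testers.

Only one level is counted at each site. An exceptional tester therefore accounts for at most $\Lambda g$ of the pairs counted by $Y$, however many of its sets lie in $K$. A member of $K$ whose tester is not exceptional accounts for fewer than $\kappa$. Thus $Y\le2N+\kappa|K|$, and with (7) this proves the lemma. ∎

**Proof of Theorem 2(b).** If some row lies in no set, Lemma 10 shows that the label cover instance is not satisfiable. Otherwise we have a feasible instance in conforming permutation, and Lemmas 10 and 11 give a gap of
$$\frac{\rho/C_0-24}{12(\kappa+1)} .$$
Both $C_0$ and $\kappa$ are absolute constants. ∎

## 6 Application

In the testing problem described in [17], method $j$ detects a fault of class $i$ with probability $D_{ij}$. The goal is to reach a given level of confidence at least cost. The resulting minimax program treats the amounts of testing as real variables, and its coefficient $a_{ij}$ is an increasing function of $D_{ij}$ within each column. The shape of a column can therefore be read directly from the detection probabilities.

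A mountain describes a method that works best on one fault class and becomes weaker on more distant classes. A real method may have exceptions, either blind spots or unexpected successes. These two kinds of exception have very different effects.

**Corollary 12** *(a) For fixed $h$, program (1) is solvable in polynomial time if, in some unknown row permutation, every column arises from a mountain or a valley by decreasing at most $h$ entries.*

*(b) It is APX-hard if every column arises from a mountain by increasing at most one entry, even when the permutation is given.*

**Proof.** Both classes are shapes. The language of the first omits $0^{h+1}10^{h+1}10^{h+1}$. The language of the second contains $0^h10^h10^h$ and $0^h1110^h$ for all $h$. Apply Theorem 1. ∎

Part (a) includes matrices that mix mountain and valley columns, a generalization that Tucker and Hu mentioned but did not pursue.
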